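# Information Sale on a Network with Correlated Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a monopolist who sells data to buyers who show their signals to their neighbors in a known undirected network. In the quadratic-Gaussian model of Do, Han and Li (2024), errors are independent and, under a noisy prior, only a maximum independent set of buyers pays. We show that the network places no limit on profit once the seller can correlate the errors. On every network, one normal signal per buyer informs everyone fully and gives the seller, in a strict equilibrium, a share of the first-best surplus arbitrarily close to one.

With unrestricted signals, we also determine the optimal profit under iterated dominance and under dominant strategies. Under iterated dominance, the number of buyers who can be made to pay almost in full exceeds half the number of distinct closed neighborhoods. Under dominant strategies, independent sets are optimal in every submarket exactly when the network is a perfect graph. Finally, competing sellers who choose precisions before offering unrestricted signals have an efficient equilibrium on every network.

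## 1 Introduction

A data vendor loses control of its product at the first sale. Customers show what they have bought to colleagues and trading partners, who then have less reason to buy. The vendor does control what each customer receives, however. It can add noise to a report, and it can choose how the noise in one report relates to the noise in another.

Do, Han and Li (2024) measure the cost of sharing when signal errors are independent. If the prior is noisy, the seller serves a maximum independent set of the network and everyone else free rides. This loss can be severe. In a typical network of $n$ buyers, only about $2\log_2 n$ pay.

This paper asks whether the loss is due to the network or to the product. We keep their payoffs, timing and sharing rule, and let the seller design the joint distribution of the signals. The network is undirected and known to the seller. Contracts remain bilateral: no price or signal depends on another buyer's decision.

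Our main result is that the loss can be avoided on every network (Theorem 1). Each buyer receives a single number, the data plus a normal error. The errors cancel exactly when a buyer combines his own signal with those of his neighbors, while the neighbors' signals alone are almost worthless. The seller therefore collects the efficient amount of data and comes arbitrarily close to the profit she would earn without sharing. Acceptance by all is a strict equilibrium and the best profile for every buyer. It is the only equilibrium outcome if buyers respond publicly in sequence.

We then ask what remains when the seller cannot rely on buyers to coordinate, allowing her arbitrary signals.

- Under iterated dominance, optimal profit is determined by a graph parameter that exceeds half the number of distinct closed neighborhoods (Theorem 2).
- Under dominant strategies, it is determined by the fractional packing number (Theorem 3). This recovers the independent-set contract on perfect graphs.

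Do, Han and Li name competition among sellers as an important open question. When sellers choose precisions first and may then offer arbitrary signals, we construct an efficient equilibrium whose payoffs do not depend on the network (Theorem 4).

### 1.1 Related Literature

The paper draws on four lines of work. The first concerns goods that spill over links. Bramoullé and Kranton (2007) connect public goods on networks with independent sets. Feldman et al. (2013) and Eden et al. (2017) study the pricing of such goods. In these papers and in Do, Han and Li (2024), a neighbor's purchase substitutes for one's own. Here the seller decides whether it does.

The second concerns leakage and resale of information. Admati and Pfleiderer (1986) add noise to limit leakage through asset prices. Polanski (2007) and Manea (2021) study resale on networks. Ali et al. (2020) reach the conclusion closest to ours: in dynamic bargaining on a complete network, selling tokens before releasing the information restores the no-resale profit. They suggest that complementary pieces of information could serve as tokens. Our result covers all undirected networks with one round of offers.

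The third concerns the design of complementary signals (Börgers et al., 2013; Chen and Waggoner, 2016). Babichenko et al. (2022) and Galperti and Perego (2025) use secret sharing to control spillovers in persuasion. Our non-Gaussian constructions use the same idea, through the scheme of Ito et al. (1987), and may give each buyer many keys. The difficulty in Theorem 1 is to make one normal variable per buyer serve all the overlapping neighborhoods at once. The geometry of our solution comes from the orthonormal representations of Lovász (1979). A special case is a network version of the private private signals of He et al. (2022).

The fourth concerns contracting with externalities. Making every contributor pivotal goes back at least to Bagnoli and Lipman (1989). The divide-and-conquer logic of Theorem 2 follows Segal (2003) and Winter (2004). Its graph parameter is a sequential relative of locating sets (see Bousquet et al., 2024), although we use no results on those sets.

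## 2 Model

There are buyers $N=\{1,\dots,n\}$ on a commonly known undirected network $G$ with link set $E$. The neighbors of $i$ form the set $N_i$, and $\bar N_i=N_i\cup\{i\}$ is his *closed neighborhood*. Buyer $i$ chooses $a_i\in\mathbb R$ and receives $-(a_i-\theta)^2$, less any payment, where $\theta\sim\mathcal N(0,1/z_0)$.

At cost $\gamma z$, with $\gamma>0$, the seller collects data
$$x=\theta+\epsilon,\qquad \epsilon\sim\mathcal N(0,1/z),$$
where $\epsilon$ is independent of $\theta$. Write $\sigma^2=\operatorname{Var}(x)$. We assume $z_0<1/\sqrt\gamma$, so that data are worth collecting even for one buyer.

A *contract* specifies $z$ and, for each $i$, a price $p_i\ge0$ and a signal $s_i$. The signals are generated from $x$ and the seller's own independent randomization. A contract is *Gaussian* if
$$s_i=x+e_i\in\mathbb R,$$
where $(e_1,\dots,e_n)$ is a centered, possibly singular, normal vector independent of $(\theta,x)$.

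The timing is as follows.

1. The seller publicly commits to a contract before the data are realized.
2. Buyers simultaneously accept or reject.
3. Buyer $i$ observes $s_j$ for each $j\in\bar N_i$ who accepted.
4. Buyers choose their actions.

In Do, Han and Li (2024), the cost $\gamma z$ buys a separate observation of precision $z$ for every customer. We give the seller only one. Correlating the errors can therefore never create information that she has not paid for.

## 3 Analysis

### 3.1 Buyer Behavior

The value of the data to one buyer is
$$v=v(z)=\frac1{z_0}-\frac1{z_0+z}.$$
The value of the signals in $S\subseteq N$ is
$$V(S)=\frac1{z_0}-\mathbb E\big[\operatorname{Var}(\theta\mid s_j,\ j\in S)\big].$$
The function $V$ is nondecreasing, with $V(\emptyset)=0$ and $V\le v$. If the set $A$ accepts, buyer $i$'s payoff is, up to a constant,
$$V(A\cap\bar N_i)-p_i\mathbf 1\{i\in A\}.$$
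Acceptance by all is thus an equilibrium exactly when $p_i\le V(\bar N_i)-V(N_i)$ for every $i$.

By a *weighted average* we mean a linear combination whose weights sum to one; weights may be negative. Write $\|\cdot\|$ for standard deviation. In a Gaussian contract, let $d(S)$ be the least standard deviation of a weighted average of $(e_j)_{j\in S}$, with $d(\emptyset)=\infty$.

**Lemma 1.** *In a Gaussian contract, $V(S)=v\,\sigma^2/(\sigma^2+d(S)^2)$.*

A seller whose revenue is $kv(z)$, for some $k\ge1$, chooses precision $z(k)$ and earns $\Pi(k)$, where
$$z(k)=\sqrt{k/\gamma}-z_0,\qquad \Pi(k)=\frac{k}{z_0}+\gamma z_0-2\sqrt{\gamma k}.$$
Both $\Pi(k)$ and $\Pi(k)/k=\max_z\{v(z)-\gamma z/k\}$ are strictly increasing.

**Example 1.** Let $\alpha(G)$ be the independence number. Selling $x$ at price $v$ to a maximum independent set earns $\Pi(\alpha(G))$. This is the optimal profit in Do, Han and Li (2024), under their condition $z_0<\frac1{2\sqrt\gamma}\frac{n+1}{2n+1}$. We call it the *independent-set contract*.

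### 3.2 Optimal Contract

The seller wants errors that cancel on every $\bar N_i$ and on no $N_i$. One convex program meets all these requirements.

**Definition 1.** A *noise profile* for $G$ is a centered normal vector $\eta$ with $\operatorname{Cov}(\eta_i,\eta_j)=-1$ for every link $ij$. Write $\lambda_i=\operatorname{Var}(\eta_i)$. A noise profile is *minimal* if it minimizes $\sum_i\lambda_i$.

**Proposition 1.** *Every network has a minimal noise profile. Any such profile satisfies $\sum_i\lambda_i\le2|E|$. Moreover, if $e=L\eta$ with $L>0$, then for every $i$,*
$$d(\bar N_i)=0,\qquad d(N_i)=L/\sqrt{\lambda_i},$$
*where $L/0=\infty$.*

Minimality removes every part of $\eta_i$ that the neighbors' errors do not explain, so the error of $i$ can be cancelled. On the other hand, every weighted average of the neighbors' errors has the same nonzero covariance with $\eta_i$. A free rider cannot average it away, however many neighbors he has.

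**Theorem 1.** *Let $G$ be any undirected network and $\eta$ a minimal noise profile. Fix $z,L>0$ and let $s_i=x+L\eta_i$.*

*(i) If all accept, every buyer learns $x$ exactly. Buyer $i$'s willingness to pay is*
$$\bar p_i=V(\bar N_i)-V(N_i)=\frac{L^2}{L^2+\lambda_i\sigma^2}\,v,$$
*and $\sum_i\bar p_i\ge\big(n-2|E|\sigma^2/L^2\big)v$.*

*(ii) Suppose $p_i<\bar p_i$ for all $i$. Then acceptance by all is a strict equilibrium, and it gives every buyer his highest payoff over all acceptance profiles. If buyers instead respond in any fixed order, observing earlier responses, it is the unique subgame perfect outcome.*

*(iii) The supremum of the seller's profit over all contracts and equilibria is $\Pi(n)$. The contracts in (ii) approach it with $z=z(n)$ and $L\to\infty$.*

The optimal profit is therefore at least $n/\alpha(G)$ times that of the independent-set contract. Finding the covariance matrix of $\eta$ is a semidefinite program, whereas finding a maximum independent set is NP-hard.

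**Example 2.** On a complete network, $\lambda_i=n-1$ and $\sum_i\eta_i=0$, so the mean of all $n$ signals is $x$. On a star with $k$ leaves, take a standard normal $\xi$. The center has $\eta_i=k^{1/4}\xi$ and each leaf has $\eta_i=-k^{-1/4}\xi$. Without his own signal, the center sees $k$ copies of the same noisy number.

**Remark 1.** If everyone relays all signals for $r$ rounds, Theorem 1 applies to the network that links buyers at distance at most $r$. Mutual sharing, however, is essential. If buyer 2 observes buyer 1 and nobody else observes anyone, then acceptance by both requires $p_1+p_2\le V(\{1,2\})\le v$.

Do, Han and Li require all signals to have the same precision. The next result shows how much that restriction matters.

**Proposition 2.** *Fix $z>0$, and consider Gaussian contracts on networks without isolated nodes.*

*(i) For every $\delta>0$, equilibrium revenue can approach $nv$ with all error variances within a factor $1+\delta$ of one another.*

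*(ii) Let $D$ be a dominating set, meaning that every node outside $D$ has a neighbor in $D$. With exactly equal variances, the supremum of equilibrium revenue is at least $(n-|D|)v$. In particular, it is at least $nv/2$.*

*(iii) There is a network with nine nodes on which exactly equal variances keep equilibrium revenue bounded away from $nv$.*

### 3.3 Welfare Analysis

Under our technology, total surplus is at most $nv(z)-\gamma z\le\Pi(n)$. Theorem 1 therefore has the following consequence.

**Corollary 1.** *With $z=z(n)$, acceptance of the contract in Theorem 1 is efficient for every $L>0$. The buyers' surplus tends to zero as profit tends to $\Pi(n)$. Removing links does not raise the supremum of equilibrium profit.*

The independent-set contract, by comparison, collects precision $z(\alpha(G))$. In our technology this is too low whenever $G$ has a link. Do, Han and Li find excessive precision instead, because their planner obtains a new observation for each buyer at no extra cost.

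### 3.4 Robust Contracts

With simultaneous responses, the contract of Theorem 1 may also have an equilibrium in which no linked buyer accepts. We now consider a seller who wants stronger guarantees, and we allow non-Gaussian signals. The following consequence of secret sharing describes what she can design.

**Lemma 2.** *Fix $z>0$. Every nondecreasing $W:2^N\to[0,v]$ with $W(\emptyset)=0$ is the value function $V$ of some signals.*

The *guaranteed revenue* of a contract is the lowest revenue among profiles that survive iterated elimination of strictly dominated strategies.

**Definition 2.** A sequence $(i_1,\dots,i_k)$ of distinct nodes is *separating* if, whenever $a<b$, the set $\bar N_{i_a}\setminus\bar N_{i_b}$ contains a node outside $\{i_{a+1},\dots,i_k\}$. Let $\mu(G)$ be the greatest length of a separating sequence. Let $t(G)$ be the number of distinct sets among $\bar N_1,\dots,\bar N_n$.

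**Theorem 2.** *For every network and every $z>0$, the supremum of guaranteed revenue over unrestricted signals and prices is $\mu(G)v$. The supremum of guaranteed profit is therefore $\Pi(\mu(G))$. Moreover,*
$$\lfloor t(G)/2\rfloor+1\le\mu(G)\le t(G),$$
*and each bound is attained for every value of $t(G)$.*

Buyers outside the sequence receive their signals free. Those in the sequence then accept one after another, because each can use a signal that any given later buyer cannot see. If no two buyers have the same closed neighborhood, the seller can guarantee more than $nv/2$, however dense the network is.

**Example 3.** A clique of $2^k$ buyers together with $k$ isolated buyers has $\mu=k+1$. Now link each member of the clique to a different subset of the other $k$ buyers. Then $\mu>2^{k-1}$. Additional sharing can thus raise guaranteed revenue exponentially.

A stronger requirement is that acceptance be a best response whatever the others do. Call such a contract *dominant*; a buyer can be left out by offering him a null signal for free. Equivalently, acceptance by all must remain an equilibrium when any links are deleted. This suits a seller who knows only which links might be active.

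The *fractional packing number* $\alpha^*(G)$ is the maximum of $\sum_iy_i$ over vectors $y\ge0$ that satisfy $\sum_{i\in K}y_i\le1$ for every clique $K$.

**Theorem 3.** *Fix $z>0$ and allow unrestricted signals. Prices $p\ge0$ belong to some dominant contract if and only if $\sum_{i\in K}p_i\le v$ for every clique $K$. The maximal profit from a dominant contract is $\Pi(\alpha^*(G))$.*

A graph is *perfect* if, in every induced subgraph, the chromatic number equals the size of the largest clique.

**Corollary 2.** *The independent-set contract is optimal among dominant contracts on every induced subnetwork of $G$ if and only if $G$ is perfect.*

**Example 4.** The table gives revenue in units of $v$, with suprema in the last three rows. In the random network, each link is present independently with probability $1/2$, and the entries hold with probability tending to one.

| | In general | Complete | Five-cycle | Random |
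|---|---|---|---|---|
| Independent-set contract | $\alpha$ | $1$ | $2$ | $(2+o(1))\log_2n$ |
| Dominant strategies | $\alpha^*$ | $1$ | $5/2$ | at least $n/((2+o(1))\log_2n)$ |
| Iterated dominance | $\mu$ | $1$ | $4$ | $n-O(\log n)$ |
| Equilibrium | $n$ | $n$ | $5$ | $n$ |

The first two random entries follow because the largest clique and the largest independent set have size $(2+o(1))\log_2n$ (Bollobás and Erdős, 1976). For the third, fix a set $F$ of $\lceil3\log_{4/3}n\rceil$ nodes. For distinct $i,j\notin F$, the set $\bar N_i\setminus\bar N_j$ misses $F$ with probability at most $n^{-3}$. So, with probability at least $1-1/n$, every ordering of $N\setminus F$ is separating.

**Remark 2.** Gaussian contracts can also beat independent sets in dominant strategies. Take any noise profile and set $L=\sigma$. Then $s_i$ is uncorrelated with the neighbors' signals, so it adds $v/(1+\lambda_i)$ to the value of any set of them. On the five-cycle, take $\eta_i$ proportional to $\xi_1\cos(4\pi i/5)+\xi_2\sin(4\pi i/5)$, with $\xi_1,\xi_2$ independent standard normals. Then $\lambda_i=\sqrt5-1$ and revenue is $\sqrt5\,v>2v$. This is the umbrella construction of Lovász (1979).

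### 3.5 Competition among Sellers

Suppose there are finitely many sellers. First, they simultaneously and publicly choose precisions $z_\ell\ge0$, at cost $\gamma z_\ell$. Their data $x_\ell=\theta+\epsilon_\ell$ have independent errors. Next, they simultaneously offer prices and unrestricted signals, each using her own data and independent randomization. Finally, buyers simultaneously accept any subsets of their offers, and signals are shared as before.

**Theorem 4.** *Let $G$ be any undirected network, and let $(z_\ell)$ be any nonnegative precisions with sum $Z=z(n)$. There is a subgame perfect equilibrium, in which buyers may mix off the path, with the following outcome. The sellers choose these precisions, every buyer learns all the data, and every buyer pays seller $\ell$ the amount*
$$q_\ell=v(Z)-v(Z-z_\ell).$$
*This outcome is efficient, and its payoffs do not depend on $G$.*

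Since $v$ is strictly concave, buyers keep a positive surplus whenever at least two sellers are active.

## 4 Conclusion

When sharing is mutual, a seller who can correlate signal errors can approach the profit she would earn without sharing. The network matters again when buyers may fail to coordinate or when the seller is unsure which links are active. Her optimal profit is then determined by $\mu(G)$ or by $\alpha^*(G)$.

Several limitations remain. Valuations are known to the seller, and payoffs do not depend on other buyers' actions. Buyers share signals, and we do not model a further exchange of final estimates. We have also not determined the optimal Gaussian contracts under the solution concepts of Section 3.4, or the full set of equilibria under competition.

## Appendix: Proofs

**Proof of Lemma 1.** Let $S\neq\emptyset$, and let $e^*$ be the weighted average with $\|e^*\|=d(S)$. By minimality, $e^*$ is uncorrelated with every difference $e_j-e_k=s_j-s_k$ for $j,k\in S$. These differences are therefore independent of $(\theta,x,e^*)$. Observing the signals in $S$ is equivalent to observing the differences together with $x+e^*$. Hence
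$$V(S)=\frac{\operatorname{Cov}(\theta,x)^2}{\sigma^2+d(S)^2}.$$
Since $v=\operatorname{Cov}(\theta,x)^2/\sigma^2$, the formula follows. ∎

**Proof of Proposition 1.** The positive semidefinite matrices with entry $-1$ on every link form a closed set. This set contains the Laplacian of $G$, whose trace is $2|E|$. Positive semidefinite matrices with trace at most $2|E|$ form a compact set. A minimal profile therefore exists, and $\sum_i\lambda_i\le2|E|$.

Fix $i$. Replace $\eta_i$ by its orthogonal projection onto the span of $(\eta_j)_{j\in N_i}$, leaving the other variables unchanged. This preserves the covariance of $\eta_i$ with each neighbor, so the result is a noise profile. The variance falls strictly unless $\eta_i$ already lies in the span. By minimality, there are numbers $b_{ij}$ such that
$$\eta_i+\sum_{j\in N_i}b_{ij}\eta_j=0.\tag{1}$$

Taking the covariance of (1) with $\eta_i$ gives $\sum_jb_{ij}=\lambda_i$. The coefficients in (1) thus sum to $1+\lambda_i>0$. Dividing by this sum shows that $d(\bar N_i)=0$.

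If $i$ is isolated, then $\lambda_i=0$ and $d(N_i)=\infty$. Otherwise $\lambda_i>0$. Every weighted average of $(\eta_j)_{j\in N_i}$ has covariance $-1$ with $\eta_i$. By Cauchy–Schwarz, its standard deviation is at least $1/\sqrt{\lambda_i}$. The weights $b_{ij}/\lambda_i$ give the average $-\eta_i/\lambda_i$, which attains this bound. ∎

**Proof of Theorem 1.** (i) By (1),
$$s_i+\sum_{j\in N_i}b_{ij}s_j=(1+\lambda_i)x.$$
Thus $i$ learns $x$, and $V(\bar N_i)=v$. Lemma 1 and Proposition 1 give
$$V(N_i)=\frac{\lambda_i\sigma^2}{L^2+\lambda_i\sigma^2}\,v\le\frac{\lambda_i\sigma^2}{L^2}\,v.$$
This yields the formula for $\bar p_i$, and summing over $i$ yields the bound.

(ii) If all accept, buyer $i$ receives $v-p_i>V(N_i)$. In any profile in which he accepts, he receives at most $v-p_i$. In any profile in which he rejects, he receives at most $V(N_i)$. This proves the first two claims.

In the sequential game, consider histories in which everyone so far has accepted. At such a history, the last buyer strictly prefers to accept. By backward induction, each earlier buyer knows that his acceptance leads to acceptance by all, so he also strictly prefers to accept.

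(iii) A buyer who accepts with positive probability in equilibrium has $p_i\le v$. Profit is therefore at most $nv(z)-\gamma z\le\Pi(n)$. Parts (i) and (ii) show that this bound is approached. ∎

**Proof of Proposition 2.** By Lemma 1, buyer $i$'s willingness to pay tends to $v$ if and only if $d(\bar N_i)\to0$ and $d(N_i)\to\infty$. Below, $\omega$ and the $\zeta_i$ are standard normals, independent of one another and of everything else.

(i) Let $\Gamma$ be the covariance matrix of a minimal profile $\eta$. All its diagonal entries are positive, so no coordinate vanishes identically on its range. The range therefore contains a vector $h$ with no zero coordinate. The coefficient vector of (1) lies in the kernel of $\Gamma$, so $h_i+\sum_jb_{ij}h_j=0$. For large $R$, define a Gaussian contract by
$$(1+Rh_i)s_i=(x+L\eta_i)+Rh_i(x+L\omega).$$

Combining the right-hand sides with the coefficients of (1) gives $(1+\lambda_i)x$. Hence $d(\bar N_i)=0$.

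Every weighted average of $(s_j)_{j\in N_i}$ is a weighted average of $(x+L\eta_j)_{j\in N_i}$ and $x+L\omega$. Its error therefore has covariance $-L$ with $\eta_i-\omega$. By Cauchy–Schwarz, $d(N_i)\ge L/\sqrt{1+\lambda_i}$.

As $R\to\infty$, every $\operatorname{Var}(e_i)$ tends to $L^2$. It suffices to choose $L$ large and then $R$ large.

(ii) Let $B=N\setminus D$, and let $\eta$ be a minimal profile for the network induced on $B$. For large $R$, put $R_j=\sqrt{R^2-L^2\lambda_j}$ and
$$e_j=R_j\omega+L\eta_j+\zeta_j/L\quad(j\in B),\qquad e_j=-R\omega+\zeta_j/L\quad(j\in D).$$
All variances equal $R^2+L^{-2}$. Fix $L$ and $i\in B$, and let $R\to\infty$, so that $R_j-R\to0$.

Put weight $1/2$ on a neighbor of $i$ in $D$. Spread the other half over $\bar N_i\cap B$ in proportion to the coefficients of (1). The $\eta$ terms cancel, and the coefficient of $\omega$ tends to zero. The weights do not depend on $L$ or $R$, so $\limsup_R d(\bar N_i)=O(1/L)$.

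Next take any weights $c$ on $N_i$, and let $\beta$ be their sum over $N_i\cap B$. The variance of the weighted average is
$$\Big(R(2\beta-1)+\sum_{j\in N_i\cap B}c_j(R_j-R)\Big)^2+L^2\Big\|\sum_{j\in N_i\cap B}c_j\eta_j\Big\|^2+\frac1{L^2}\sum_{j\in N_i}c_j^2.$$
Suppose it stays bounded along a sequence $R\to\infty$, with $c$ depending on $R$. The last term keeps $c$ bounded, and the first then forces $\beta\to1/2$. In particular, $i$ has a neighbor in $B$. By Cauchy–Schwarz, the middle term is at least $L^2\beta^2/\lambda_i$. Hence $\liminf_R d(N_i)\ge L/(2\sqrt{\lambda_i})$.

Choose $L$ large and then $R$ large. Charge nothing to $D$, and charge each member of $B$ his willingness to pay. This proves the first claim. Without isolated nodes, a maximal independent set and its complement are both dominating. One of them has at most $n/2$ nodes.

(iii) Take a triangle $\{1,2,3\}$. For each $i$ in it, add a node $u_i$ linked only to $i$. For each pair $i,j$ in it, add a node $w_{ij}$ linked only to $i$ and $j$.

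Suppose equilibrium revenue tends to $9v$ along a sequence of contracts with a common standard deviation $\tau$, which may vary along the sequence. Then all prices tend to $v$ and all acceptance probabilities tend to one. Hence $d(\bar N_k)\to0$ and $d(N_k)\to\infty$ for every node $k$. In particular, $\tau\to\infty$. Equal variances also give $\|e_1+e_{u_1}\|=2d(\bar N_{u_1})\to0$.

Choose weights with $\|c_1e_1+c_2e_2+c_3e_{w_{12}}\|\to0$. Replacing $e_1$ by $-e_{u_1}$ gives a combination of errors in $N_1$ whose coefficients sum to $1-2c_1$. Therefore
$$|1-2c_1|\,d(N_1)\le o(1)\,(1+|c_1|),$$
and $c_1\to1/2$. In the same way $c_2\to1/2$, so $c_3\to0$.

It follows that $\|e_1+e_2\|/\tau\to0$, and likewise for the other two pairs. This contradicts the identity $2e_1=(e_1+e_2)+(e_1+e_3)-(e_2+e_3)$. ∎

**Proof of Lemma 2.** We randomize over the schemes of Ito et al. (1987). Let $y=\Phi(x/\sigma)\in(0,1)$, where $\Phi$ is the standard normal distribution function. For each nonempty $T\subseteq N$, draw shares $(r_{T,j})_{j\in T}$ in $\mathbb R/\mathbb Z$ uniformly subject to $\sum_{j\in T}r_{T,j}=y$. Given $y$, these draws are independent across $T$. Any proper subfamily of the shares of $T$ is uniform, whatever the value of $y$.

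Draw $U$ uniformly from $(0,v)$, independently of everything else. Let $s_j$ consist of $U$ and the shares $r_{T,j}$ for all $T\ni j$ with $W(T)>U$.

If $W(S)>U$, the signals in $S$ contain all the shares of $S$, so they reveal $x$. If $W(S)\le U$, monotonicity implies that they contain no complete set of shares, so they reveal nothing about $(\theta,x)$. Hence $V(S)=v\Pr(U<W(S))=W(S)$. ∎

**Proof of Theorem 2.**

*Step 1: guaranteed revenue is at most $\mu(G)v$.* Eliminate dominated strategies one at a time. Let $A$ be the set of buyers whose rejection is eliminated, ordered by the time of elimination. Guaranteed revenue is $\sum_{i\in A}p_i$. For $i\in A$, let $P_i$ be the set of neighbors of $i$ that precede him in $A$.

When $i$'s rejection is eliminated, the opponents' profile in which exactly the earlier members of $A$ accept is still present. Hence
$$p_i<V(P_i\cup\{i\})-V(P_i).\tag{2}$$
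Define $i\prec j$ if $P_i\cup\{i\}\subseteq P_j$. This is a strict partial order on $A$. Summing (2) along a chain and using the monotonicity of $V$ shows that the prices on any chain total at most $v$.

Now list an antichain in order of elimination. If $i$ precedes $j$ in the list, there is a node $u\in(P_i\cup\{i\})\setminus P_j$. This node belongs to $A$ and comes no later than $i$, so $u\in\bar N_i\setminus\bar N_j$. The list is therefore separating, and it has at most $\mu(G)$ members.

Dilworth's (1950) theorem states that a finite partial order can be partitioned into as many chains as the size of its largest antichain. Hence $\sum_{i\in A}p_i\le\mu(G)v$.

*Step 2: the bound is approached.* Let $(i_1,\dots,i_k)$ be separating, and put $T_a=\bar N_{i_a}\setminus\{i_{a+1},\dots,i_k\}$. No $T_a$ is contained in any $N_{i_b}$:

- For $a<b$, this follows from Definition 2.
- For $a=b$, it holds because $i_b\in T_b$.
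- For $a>b$, containment would make $i_a$ and $i_b$ neighbors. Then $i_b\in T_a\subseteq N_{i_b}$, which is false.

For $\delta\in(0,1)$, use Lemma 2 to obtain
$$V(S)=(1-\delta)v\,\mathbf 1\{T_a\subseteq S\text{ for some }a\}+\delta v|S|/n.$$
Charge $(1-\delta)v$ to members of the sequence and zero to the others.

For the others, acceptance is strictly dominant. Once they and $i_1,\dots,i_{b-1}$ accept, the signal of $i_b$ completes $T_b$. It then adds $(1-\delta)v+\delta v/n$ to his value, whatever the remaining buyers do. This exceeds his price. By induction, only acceptance by all survives. Now take $k=\mu(G)$ and let $\delta\to0$.

*Step 3: the bounds on $\mu(G)$.* Two nodes with the same closed neighborhood cannot both appear in a separating sequence. Hence $\mu\le t$.

For the lower bound, let $X$ be a nonempty set of nodes with pairwise distinct closed neighborhoods in a graph $H$. Call $(M,F)$ a *solution* for $X$ in $H$ if:

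- $M\subseteq X$ is an ordered set, and $F$ is a set of nodes of $H$ disjoint from $M$;
- $X\subseteq M\cup F$ and $|F|<|M|$;
- whenever $i$ precedes $j$ in $M$, the set $\bar N_i\setminus\bar N_j$ contains a *witness*, meaning a node of $F$ or a node of $M$ no later than $i$.

A solution in an induced subgraph of $H$ is also a solution in $H$. We show by induction on $|X|$, for all $H$ at once, that a solution exists. If $|X|=1$, take $M=X$ and $F=\emptyset$. Now let $|X|\ge2$.

We use the following *merging* operation. For a node $u$, put $X_1=X\cap N_u$ and $X_2=X\setminus\bar N_u$. Suppose that $X_1$ is nonempty and has a solution $(M_1,F_1)$ with $X_2\not\subseteq F_1$. By induction, $X_2\setminus F_1$ has a solution $(M_2,F_2)$. Let $M$ be $M_1$ followed by $M_2$, and let
$$F=(F_1\cup F_2\cup\{u\})\setminus M_1.$$
Then $F$ is disjoint from $M$, and $X\subseteq M\cup F$. Also,
$$|F|\le(|M_1|-1)+(|M_2|-1)+1<|M|.$$
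Pairs within $M_1$ keep their witnesses. So do pairs within $M_2$, because a node of $F_2$ either lies in $F$ or lies in $M_1$ and so comes earlier. For $i\in M_1$ and $j\in M_2$, the node $u\in F$ is a witness. Thus $(M,F)$ is a solution for $X$.

*Case A: some $u\notin X$ has both a neighbor and a non-neighbor in $X$.* By induction, $X_1$ has a solution $(M_1,F_1)$. If $X_2\subseteq F_1$, this is already a solution for $X$. Otherwise, merge.

*Case B: there is no such $u$.* The closed neighborhoods then remain distinct in the subgraph induced on $X$, so we may assume that $X$ is the node set of $H$. If $H$ has an isolated node, delete it, take a solution for the remaining graph, and append the node to $M$. Assume from now on that there is no isolated node.

At most one node is *universal*, that is, linked to all the others. Let $Y\ne\emptyset$ be the set of nodes that are not universal. The sets $\bar N_a\cap Y$, for $a\in Y$, are distinct. Bondy's (1972) theorem states that any $k$ distinct subsets of a $k$-element set remain distinct after the deletion of some single element. Let $w\in Y$ be such an element.

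Two nodes can now have the same closed neighborhood in $H-w$ only if one is the universal node and the other is a node $b$ with $\bar N_b=X\setminus\{w\}$. There is at most one such $b$. If it exists, put $u=b$. Otherwise, let $u$ be any node outside $\bar N_w$.

The set $X_1=N_u$ is nonempty and contains neither $u$ nor $w$. Its members have distinct closed neighborhoods in $H-w$. By induction, it has a solution $(M_1,F_1)$ in $H-w$. Then $w\in X_2\setminus F_1$, so we can merge. This completes the induction.

Now let $X$ contain one node for each distinct closed neighborhood of $G$, and take a solution $(M,F)$. The sequence $M$ is separating, and $t\le|M|+|F|\le2|M|-1$. Hence $\mu\ge\lfloor t/2\rfloor+1$.

*Step 4: sharpness.* The network with $t$ nodes and no links has $\mu=t$.

For the lower bound, delete a maximum matching from the complete network on $t$ nodes. All closed neighborhoods are distinct. In a separating sequence $(i_1,\dots,i_k)$, apply Definition 2 with $a=1$. Each of $i_2,\dots,i_k$ must have a matching partner, and that partner must lie outside $\{i_2,\dots,i_k\}$. Thus $k-1\le\lfloor t/2\rfloor$. ∎

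**Proof of Theorem 3.** A contract is dominant exactly when $p_i\le V(S\cup\{i\})-V(S)$ for every $i$ and every $S\subseteq N_i$. Adding the members of a clique $K$ one at a time gives $\sum_{i\in K}p_i\le V(K)\le v$.

Conversely, suppose $p$ satisfies the clique inequalities. Define
$$W(S)=\max\Big\{\sum_{j\in K}p_j:\ K\subseteq S\text{ is a clique or is empty}\Big\}.$$
By Lemma 2, $W$ is the value function of some signals. If $S\subseteq N_i$, every clique in $S$ remains a clique when $i$ is added. Hence $W(S\cup\{i\})=W(S)+p_i$, and the contract is dominant. The maximal revenue is therefore $\alpha^*(G)v$, and optimizing over $z$ gives $\Pi(\alpha^*(G))$. ∎

**Proof of Corollary 2.** Since $\Pi$ is strictly increasing, we must show that $G$ is perfect if and only if $\alpha^*(H)=\alpha(H)$ for every induced subgraph $H$. Let $|H|$ be the number of nodes of $H$ and $\kappa(H)$ the size of its largest clique. By Lovász (1972), the following are equivalent:

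- $G$ is perfect;
- the nodes of every induced subgraph $H$ can be covered by $\alpha(H)$ cliques;
- every induced subgraph $H$ satisfies $\alpha(H)\kappa(H)\ge|H|$.

A cover by $\alpha(H)$ cliques gives $\alpha^*(H)\le\alpha(H)$, and the reverse inequality always holds. Conversely, the constant vector $1/\kappa(H)$ shows that $\alpha^*(H)\ge|H|/\kappa(H)$. So if $\alpha^*(H)=\alpha(H)$ for every $H$, the third condition holds. ∎

**Proof of Theorem 4.** Fix arbitrary first-stage precisions with sum $Z$, and put $q_\ell=v(Z)-v(Z-z_\ell)$. Let seller $\ell$ charge $q_\ell$ to every buyer and use the construction of Lemma 2 with
$$W(S)=v(z_\ell)\,\mathbf 1\{\bar N_j\subseteq S\text{ for some }j\}.$$
A seller with $z_\ell=0$ offers null signals.

No $\bar N_j$ is contained in $N_i$, because $j\in N_i$ implies $i\in\bar N_j$. Hence, when all other buyers accept seller $\ell$'s offer, buyer $i$ learns $x_\ell$ if he accepts. If he rejects, he sees only independent noise from that seller.

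*Buyers.* Let $D$ be a set of sellers who make these offers, and suppose all buyers other than $i$ accept them. Let $z_D$ be the total precision of $D$. Fix any offers by the remaining sellers and any responses to those offers.

Let $m$ be $i$'s mean squared error if he rejects all sellers in $D$. He then has no more information than the data of the remaining sellers, so $m\ge1/(z_0+Z-z_D)$.

If he accepts all sellers in $D$, he also obtains an estimate of $\theta$ with an independent error of precision $z_D$. A weighted average of his two estimates has mean squared error $m/(1+mz_D)$. The difference $m-m/(1+mz_D)$ is nondecreasing in $m$. His gain is therefore at least
$$v(Z)-v(Z-z_D)\ \ge\ \sum_{\ell\in D}q_\ell.\tag{3}$$
The inequality holds because $y\mapsto v(Z)-v(Z-y)$ is convex and vanishes at zero, and so is superadditive. In particular, accepting every offer is an equilibrium when no seller deviates.

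*Second stage.* Suppose seller $\ell$ alone changes her offers. Let all buyers accept every rival's offer, and let them play a possibly mixed equilibrium of the resulting finite game over $\ell$'s offers. By (3), this is an equilibrium of the full acceptance game.

Every buyer then knows all the rivals' data, so he pays seller $\ell$ at most $v(Z)-v(Z-z_\ell)=q_\ell$. The deviation is unprofitable. After deviations by several sellers, select any equilibrium of the acceptance game.

*First stage.* Write $Z_{-\ell}=Z-z_\ell$. Seller $\ell$ earns
$$nq_\ell-\gamma z_\ell=\big[nv(Z)-\gamma Z\big]-\big[nv(Z_{-\ell})-\gamma Z_{-\ell}\big].$$
The second bracket does not depend on her choice, and the first is maximized at $Z=z(n)$. Any precisions with this sum are therefore mutual best responses. Total surplus is then $\Pi(n)$, which is its maximum. ∎
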